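# Polylogarithmic Iteration Complexity of Zero-point Attracting Projection for Gaussian Measurements via Step-Sizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ version of Zero-point Attracting Projection ($\ell_1$-ZAP) is the projected subgradient method for basis pursuit. For $M$ Gaussian measurements of an $S$-sparse signal in $\mathbb R^N$, its known iteration bounds grow at least linearly in $N/M$. We show that step-sizes alone remove this growth. Suppose that the measurements are noiseless, $N/M$ is large, and $M\ge S\,\mathrm{polylog}(N/M)$. With high probability, one predetermined schedule of positive steps recovers every $S$-sparse signal to relative error $\epsilon\ge e^{-\sqrt{N/M}}$ in $\mathrm{polylog}(N/M)\ln(1/\epsilon)$ iterations. The exponents are very large, so the result is asymptotic. Conversely, Polyak's rule needs order $N/M$ iterations on the same instances, and every polylogarithmic schedule must pass through points far from the signal. For a fixed signal with entries $0,\pm1$ and $N$ exceeding a fixed power of $M$, five explicit steps give relative error $O(\sqrt{M/N})$.

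## 1 Introduction

### 1.1 Overview of ZAP and Its Iteration Complexity

Let $x^*\in\mathbb R^N$ have $S\ge1$ nonzero entries, and let $y=Ax^*$ with $A\in\mathbb R^{M\times N}$. Write $Q=A^\dagger A$, and let $P$ be the complementary projection onto $\ker A$. The algorithm $\ell_1$-ZAP [1, 2] starts from the least squares solution $x^\dagger=A^\dagger y$ and iterates

$$x_{n+1}=x_n-\gamma_nP\,\mathrm{sgn}(x_n),\qquad x_0=x^\dagger. \tag{1}$$

Wang, Gu and Chen [1] analyzed (1) with a constant step-size. Their key tool is the inequality $\|x\|_1-\|x^*\|_1\ge t\|x-x^*\|_2$ on the solution space. Their Theorems 4 and 6 give relative error $\epsilon$ after $O(N/(t^2\epsilon))$ iterations. For Gaussian matrices and sufficiently sparse signals, $t^2$ is of order $M$ up to a logarithm.

Variable steps have been used with this recursion in [3, 4]. The rules of Polyak [5] and Goffin [6], see also [7], improve the bound to $O((N/t^2)\ln(1/\epsilon))$. To our knowledge, no better dependence on $N/M$ has been proved for any choice of steps in (1).

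Faster methods change the recursion. Smoothing, momentum and restarts give $O(\sqrt N\ln(1/\epsilon))$ iterations [8]. Ding and Wang [9] trace the dimension dependence of subgradient methods to the Euclidean geometry and avoid it by mirror descent. Thresholding methods [10, 11] need only logarithmically many iterations, but they use the magnitudes of the entries. The direction in (1) depends on the signs only.

For smooth objectives, occasional long steps are known to accelerate gradient descent [12, 13, 14]. The closest result in spirit is due to Oymak [15], who obtains a logarithmic dependence on the condition number when the Hessian spectrum has two clusters. These arguments rely on smoothness and do not apply to (1).

### 1.2 Our Work

This paper asks how far the iteration bound of [1] can be improved while the recursion and its initial value are kept.

The main result, Theorem 1, replaces the factor $N/M$ by a power of $\ln(N/M)$. It assumes noiseless Gaussian measurements, a large ratio $N/M$, polylogarithmic oversampling, and $\epsilon\ge e^{-\sqrt{N/M}}$. Corollary 1 covers every $\epsilon$, with $\ln^3(1/\epsilon)$ in place of $\ln(1/\epsilon)$. The steps depend on the data only through the norm of $x^\dagger$. The exponent obtained is about $10^6$, and the schedule is not proposed for practical use.

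Theorem 2 gives lower bounds on the same matrices. Rules that never step past the point closest to $x^*$, including Polyak's, need order $N/M$ iterations. A polylogarithmic schedule must let the relative error rise to $\sqrt{N/M}$, up to logarithms. Theorem 3 shows the effect of long steps in a special case that takes five iterations.

Two ideas are borrowed. Reducing the iterate modulo the step-size comes from Gray's analysis of sigma-delta modulation [16]. Making progress along a direction that is only weakly correlated with the error, and then discarding its dense part, is familiar from inexact thresholding methods such as [17].

Section 2 collects the tools. Section 3 gives the schedule and the main theorem, Section 4 the lower bounds, and Section 5 the five-step example. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We use the subgradient $\mathrm{sgn}(0)=1$, whereas [1] uses $\mathrm{sgn}(0)=0$. The two recursions agree as long as no entry is exactly zero.

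Let $\rho=M/N$, and let $\ell$ be the power of two with $\ln(1/\rho)\le\ell<2\ln(1/\rho)$. **Throughout, $\rho$ is below a sufficiently small absolute constant and $M\ge\ell^2$.** The letters $C,c$ denote positive absolute constants.

The $j$th entry of a vector $z$ is $z(j)$, and $z_J$ is $z$ with the entries outside $J$ set to zero. The support of $x^*$ is $I$. We use the normalized quantities

$$\langle z,z'\rangle=\frac1N\sum_jz(j)z'(j),\qquad \|z\|=\frac{\|z\|_2}{\sqrt N},\qquad |z|_1=\frac{\|z\|_1}N,\qquad d(J)=\frac{|J|}N .$$

Relative errors are the same in $\|\cdot\|$ and $\|\cdot\|_2$. We call $d(J)$ the density of $J$.

The symbol $\nu$ stands for any number or vector of size at most $\rho^c$, where vectors are measured by $\|\cdot\|$. A fixed power of $\ell$ times $\nu$ is again $\nu$. A statement holds for *almost all* $j$ if it fails on a set of density $\nu$. By Markov's inequality, $\|z\|\le\nu$ implies $|z(j)|\le\nu$ for almost all $j$.

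Finally, $\mathcal R$ is the row space of $A$, $g$ is a standard normal variable with density $\varphi$, and $\psi(t)=\mathrm{dist}(t,2\mathbb Z)$.

### 2.2 Regular Matrices

**Definition 1.** The matrix $A$ is *regular* if the following hold for all $b\in\mathcal R$ with $\|b\|=1$.

- **(R1)** $\frac34\sqrt\rho\,\|z\|\le\|Qz\|\le\frac54\sqrt\rho\,\|z\|$ whenever $d(\mathrm{supp}\,z)\le9\rho\ell^{-2}$.
- **(R2)** $|d\{j:b(j)\in H\}-\Pr(g\in H)|\le C\sqrt\rho$ for every interval $H$.
- **(R3)** $Q\big(\mathrm{sgn}(b)_{\{|b|>u\}}\big)=2\varphi(u)b+\nu$ for every $u\ge0$.
- **(R4)** For all $t,t'\in\mathbb R$ and all $v\in\mathcal R$ with $\rho^{-1/4}\le\|v\|\le\exp(2\rho^{-1/2})$,
$$\frac1N\sum_j\psi\big(v(j)+t\,\mathrm{sgn}\,b(j)+t'\big)^2=\frac13+\nu .$$

**Lemma 1.** *A matrix with independent standard normal entries is regular with probability at least $1-Ce^{-cM}$.*

The proof is in Appendix A. Since (1) depends only on $\ker A$, the variance of the entries is immaterial. From now on $A$ is regular.

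Sort the entries of $z$ by magnitude and cut them into blocks of size $\lfloor9M/\ell^2\rfloor$. The norms of all blocks after the first sum to at most $\ell|z|_1/\sqrt{8\rho}$. Hence (R1) gives

$$\|Qz\|\le2\sqrt\rho\,\|z\|+\ell|z|_1, \tag{2}$$

$$\sqrt\rho\,\|z\|\le\ell|z|_1\quad\text{if }Qz=0. \tag{3}$$

Put $\lambda_J=2\sqrt\rho+\ell\sqrt{d(J)}$. By (2) and duality,

$$\|Qz_J\|\le\lambda_J\|z_J\|,\qquad \|b_J\|\le\lambda_J\|b\|\quad(b\in\mathcal R). \tag{4}$$

Taking for $J$ the set of large entries of $b\in\mathcal R$ yields

$$d\{j:|b(j)|>K\|b\|\}\le16\rho/K^2\qquad(K\ge2\ell). \tag{5}$$

A set $J$ is *small* if $d(J)\le2\rho\ell^{-2}$. In that case $\lambda_J\le4\sqrt\rho$.

### 2.3 $\ell_1$-ZAP with Variable Step-Size

Write $h_n=x_n-x^*\in\ker A$ and $s_n=\mathrm{sgn}(x_n)$. Then

$$x_n=v_n-\sum_{k<n}\gamma_ks_k,\qquad v_n=x^\dagger+\sum_{k<n}\gamma_kQs_k\in\mathcal R. \tag{6}$$

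In the rest of this section the steps are positive. Since $\langle h_n,s_n\rangle\ge|h_n|_1-2|(h_n)_I|_1$,

$$\|h_{n+1}\|^2\le\|h_n\|^2-2\gamma_n\big(|h_n|_1-2\sqrt{S/N}\,\|h_n\|\big)+\gamma_n^2. \tag{7}$$

A *run* is a block of consecutive iterations, reindexed as $0,\dots,n$. Its *drift* is $\Delta=v_n-v_0$. Its *oscillation* is the vector $D(j)=\max_{k,k'}|v_k(j)-v_{k'}(j)|$. Every run satisfies

$$|x_n(j)|\le\max\Big\{|x_0(j)+\Delta(j)|-\sum_{k<n}\gamma_k,\ \ D(j)+\max_{k<n}\Big(\gamma_k-\sum_{k<k'<n}\gamma_{k'}\Big)\Big\}. \tag{8}$$

The first term applies if $s_k(j)$ never changes. Otherwise, summing (1) from the last $k$ with $s_k(j)\ne s_n(j)$ gives the second.

We also need a localization estimate. Consider a run of at most $\ell^C$ unit steps with $|x_0(j)|\le\ell^C$ outside a set $U$. If $B\subseteq U^c$ and $d(B^c)\le\nu$, then

$$Q(x_k)_B=Q(x_0)_{U^c}+\nu . \tag{9}$$

Indeed, the difference is $-Q(x_k-x_0)_{B^c}-Q(x_0)_{B^c\setminus U}$, which (4) bounds.

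The first step of the algorithm can be described explicitly. Let $\hat x=x^\dagger/\|x^\dagger\|$ and $w_0=\sqrt{2/\pi}$. For $0<a\le1/2$ define

$$\theta=\sqrt{2\ln\frac{2w_0}{w_0+a}},\qquad \gamma(a)=\frac{\theta}{1-w_0\theta}\,\|x^\dagger\| .$$

Since $\theta\le\sqrt{2\ln2}$, we have $0<\gamma(a)\le20\|x^\dagger\|$.

**Lemma 2.** *If the first step is $\gamma(a)$, then $Qs_0=w_0\hat x+\nu$ and $Qs_1=a\hat x+\nu$. For almost all $j$, $s_1(j)=\mathrm{sgn}(\hat x(j))\,\mathrm{sgn}(|\hat x(j)|-\theta)$.*

*Proof.* The first claim is (R3) with $u=0$, since $\hat x(j)\neq0$ for almost all $j$ by (R2). It gives $x_1/\gamma(a)=\hat x/\theta-\mathrm{sgn}(\hat x)+\nu$, and (R2) then gives the formula for $s_1$. By (R3), $Qs_1=(4\varphi(\theta)-2\varphi(0))\hat x+\nu=a\hat x+\nu$. ∎

## 3 Recovery in Polylogarithmically Many Iterations

In this section $S\le M\ell^{-60}$.

### 3.1 The Schedule

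Let $R=\frac32\|x^\dagger\|/\sqrt\rho$. By (R1), $R/2\le\|x^*\|\le R$. Let $[t]$ denote the largest number $2^k\le t$ with $k\in\mathbb Z$, and put

$$u_0=200\sqrt{\ln\ell},\qquad m=\ell^{42},\qquad C_1=10^6 .$$

The schedule consists of cycles $i=0,1,2,\dots$. Cycle $i$ has the parameters

$$E=E_i=(1-\ell^{-12})^iR,\qquad \beta=[u_0\sqrt\rho\,E],\qquad \Gamma=[\ell^{-6}E/\sqrt\rho\,],$$

and four stages.

1. Take $\ell^{175}$ steps of size $\beta$. In cycle $0$, take the single step $\gamma(1/u_0)$ instead.
2. Take two steps of size $\Gamma$.
3. Take $\ell^{C_1-3}$ steps of size $\ell^{-C_1}\Gamma$.
4. Take $m$ steps of size $\ell^{-34}\Gamma$, then $m$ steps of half that size, and so on, ending with $m$ steps of size $m\beta$.

Stage 4 has at most $2\ell$ levels. A cycle has at most $\ell^{C_1}$ steps, and their sum is at most $3\ell^8\Gamma$.

The purpose of a cycle is to move $v$ a long way along the residual. Stage 1 records the residual in the sign vector. The two steps of Stage 2 cancel on most entries and leave spikes where the residual is exceptionally large. The spikes force $v$ to drift along the residual during Stage 3. Stage 4 removes the dense part of the error and hardly moves $v$.

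### 3.2 Lemmas

**Definition 2.** An iterate $x=x^*+h$ is *clean at level $E$*, with set $T\supseteq I$, if

$$d(T)\le\rho\ell^{-2},\qquad \|h_T\|\le E,\qquad |x(j)|\le\ell^{85}\sqrt\rho\,E\quad(j\notin T).$$

In Lemmas 3, 4 and 6 we consider a cycle that starts from such a point. Put

$$e=\|h_T\|,\qquad r=Qx_{T^c}=-Qh_T,\qquad \hat r=r/\|r\| .$$

If $i\ge1$, we also assume that at the start of the cycle

$$\rho^{-1/3}\le\|v\|/\beta\le\exp\big(\tfrac32\rho^{-1/2}\big). \tag{10}$$

Set $\eta=\ell^{-6}$.

**Lemma 3.** *Let $s$ be the sign vector at the end of Stage 1. There is $u\ge u_0/3$ such that $b=\hat r/u$ satisfies, for almost all $j$,*

$$|(Qs)(j)-b(j)|\le\eta,\qquad\text{and}\qquad s(j)=\mathrm{sgn}\,b(j)\ \text{ if }|b(j)|>1+\eta .$$

*Here $b=0$ if $r=0$. If $e\ge E/4$, then $u\le6u_0$.*

**Lemma 4.** *At the end of Stage 3, $\|h\|\le\ell^{-34}\Gamma$. If $e\ge E/4$, the drift $\Delta$ of Stages 2 and 3 satisfies $\langle\hat r,\Delta\rangle\ge2\ell^{-5}\Gamma$.*

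The next lemma treats one level of Stage 4. The trivial bound on the drift of $m$ steps is $m\gamma$, which would erase the gain in Lemma 4. The lemma lowers it to order $m^{2/3}\gamma$.

**Lemma 5.** *Suppose that $d(U)\le\rho$ and that an iterate $x$ satisfies*

$$\|x_{U^c}\|\le6\gamma,\qquad \max_{j\notin U}|x(j)|\le m\gamma/30,\qquad \|Qx_{U^c}\|\le\gamma/m. \tag{11}$$

*Then a run of $m$ steps of size $\gamma$ from $x$ has*

$$\|\Delta\|\le Cm^{2/3}\gamma,\qquad \|D_J\|\le C\lambda_Jm^{2/3}\gamma\quad\text{for every }J.$$

*Its last iterate satisfies the first two conditions of (11) with $\gamma/2$ in place of $\gamma$, for a set $U'\supseteq U$ with $d(U'\setminus U)\le C\rho m^{-2/3}$.*

**Lemma 6.** *The cycle ends at a point $x^*+h^+$ that is clean at level $(1-\ell^{-12})E$, with a set $T^+$ such that*

$$\|h^+_{T^+}\|\le\max\{e,E/2\}-\ell^{-12}E .$$

These four lemmas are proved in Appendices B to E.

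### 3.3 Main Result

**Theorem 1.** *Let $N/M$ exceed a sufficiently large absolute constant, let $1\le S\le M\ell^{-60}$, and let $A$ be Gaussian. With probability at least $1-Ce^{-cM}$, the following holds for every nonzero $S$-sparse $x^*$ and every $\epsilon\in[e^{-\sqrt{N/M}},1/2]$. Run (1) with the schedule of Section 3.1, and stop at the start of the first cycle with $E_i<\epsilon R/4$. Then*

$$\|x_n-x^*\|_2\le\epsilon\|x^*\|_2\qquad\text{and}\qquad n\le\ell^{C_1+13}\ln(1/\epsilon).$$

*Proof.* By Lemma 1 we may assume that $A$ is regular. We show by induction that cycle $i$ starts from a point that is clean at level $E_i$, with

$$e_i\le(1-\ell^{-12})^i\|x^*\|. \tag{12}$$

For $i=0$ take $T=I\cup\{j:|x^\dagger(j)|>\ell^3\|x^\dagger\|\}$. Its density is at most $\rho\ell^{-2}$ by (5), and $e_0\le\|Px^*\|\le\|x^*\|$.

Next we check (10) for a cycle $i\ge1$ that satisfies (12) and $E_i\ge\epsilon R/4$. The sum of all steps of the schedule is at most $\Sigma=3\ell^{14}R/\sqrt\rho$. By (6),

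$$\|v\|\ge\|x_I\|-\Sigma\sqrt{S/N}\ge\|x^*\|-e_i-3\ell^{-16}R\ge\ell^{-13}R,$$

and $\|v\|\le R+\Sigma\le R/\rho$. Also $\sqrt\rho\,\epsilon R/4\le\beta\le\ell\sqrt\rho\,R$. Thus $\ell^{-14}\rho^{-1/2}\le\|v\|/\beta\le4\rho^{-3/2}/\epsilon$, which implies (10).

Lemma 6 therefore applies to every cycle that is executed. Because $R/2\le\|x^*\|\le R$, it carries (12) from $i$ to $i+1$.

At the stopping time, cleanness gives $\|h\|\le2E_i<\epsilon R/2\le\epsilon\|x^*\|$. The number of cycles is at most $1+\ell^{12}\ln(4/\epsilon)\le\ell^{13}\ln(1/\epsilon)$. ∎

### 3.4 Discussion on Higher Precision

The restriction on $\epsilon$ comes from the upper limit on $\|v\|$ in (R4). Beyond that limit, the classical geometric schedule is itself polylogarithmic.

**Corollary 1.** *Under the assumptions of Theorem 1 on $A$, $S$ and $N/M$, and with the same probability, for every $\epsilon\in(0,1/2]$ a predetermined schedule reaches relative error $\epsilon$ in at most $\ell^C\ln^3(1/\epsilon)$ iterations.*

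*Proof.* Only the case $N/M<\ln^2(1/\epsilon)$ remains. Following Goffin [6], put $\alpha=\sqrt\rho/(2\ell)$, $R_n=(1-\alpha^2)^{n/2}R$ and $\gamma_n=\alpha R_n$. By (3) and (7),

$$\|h_{n+1}\|^2\le\|h_n\|^2-2\alpha^2R_n\|h_n\|+\alpha^2R_n^2 .$$

The right side is convex in $\|h_n\|$. Checking the endpoints $0$ and $R_n$ gives $\|h_n\|\le R_n$ by induction. Hence $\lceil8\ell^2(N/M)\ln(2/\epsilon)\rceil$ steps suffice. ∎

## 4 Lower Bounds

The steps in this section are arbitrary real numbers. They may depend on $A$ and even on $x^*$.

**Theorem 2.** *Let $A$ be regular and $1\le S\le M\ell^{-3}$.*

*(a) If $\|h_n\|\le\|x^*\|/2$, then*

$$\sum_{k<n}\|x_{k+1}-x_k\|\ge\frac1{12}\sqrt{\frac NM}\,\|x^*\|,\qquad\text{and hence}\qquad \max_{k\le n}\|h_k\|\ge\frac1{24n}\sqrt{\frac NM}\,\|x^*\| .$$

*(b) If in addition $0\le\gamma_k\le\langle h_k,s_k\rangle/\|Ps_k\|^2$ for all $k$, then $n\ge N/(144M)$.*

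*(c) If the nonzero entries of $x^*$ are $1,2,\dots,S$ and $2^n\le c\min\{S,\sqrt{N/M}\}$, then $\|h_n\|\ge2^{-n}\|x^*\|/24$.*

The proof is in Appendix F.

The upper limit in (b) is the step that comes closest to $x^*$. By convexity, Polyak's step $(\|x_k\|_1-\|x^*\|_1)/\|Ps_k\|_2^2$ does not exceed it. The geometric schedule of Section 3.4 has $\sum\gamma_k^2=R^2$, so it also needs order $N/M$ iterations, by (a) and the Cauchy–Schwarz inequality. Theorem 1 thus improves on the actual iteration counts of these rules as $N/M\to\infty$, and not only on their known bounds.

The iterates in Theorem 1 stay within $R+\Sigma\le\ell^{15}\sqrt{N/M}\,\|x^*\|$ of the signal. By (a), this excursion is optimal among polylogarithmic schedules, up to a power of $\ell$. Part (c) shows that no rule can gain more than one bit per iteration on every signal, in the stated range and up to an additive constant.

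## 5 An Example with Five Steps

For signals whose nonzero entries have a common known magnitude, long steps can be followed exactly.

**Theorem 3.** *Fix $x^*\in\{0,\pm1\}^N$ with $1\le S\le M\ell^{-3}$. Let $A$ be Gaussian, and let $N\ge M^{C}$ for a sufficiently large $C$. With probability at least $1-C/N$, the five steps*

$$\gamma\big(2\|x^\dagger\|/\rho\big),\quad 1,\quad \tfrac12,\quad \tfrac32,\quad 1$$

*give $\|x_5-x^*\|_2\le21\sqrt{M/N}\,\|x^*\|_2$.*

*Proof.* For fixed $z$ and $0<t<1$, one has $|\rho^{-1}\|Qz\|^2-\|z\|^2|\le t\|z\|^2$ with probability at least $1-2e^{-cMt^2}$ [18, Lemma 5.3.2]. Apply this with $t=1/(10\sqrt S)$ to the sums and differences of $x^*/\sqrt S$ and the coordinate vectors. Since $\ln N\le2\ell$, polarization and Lemma 1 show that, with probability at least $1-C/N$, the matrix is regular and

$$\|x^\dagger/\rho-x^*\|_\infty\le1/10 .$$

Then $\|x^\dagger\|^2=\langle x^\dagger,x^*\rangle\le1.1\rho\|x^*\|^2$, so $a=2\|x^\dagger\|/\rho\le1/2$.

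By (4), $\|z\|_\infty\le3\sqrt M\|z\|$ for $z\in\mathcal R$. As $N\ge M^C$, the errors in the formulas of Lemma 2 for $Qs_0$ and $Qs_1$ are at most $1/20$ in every entry. The entries of $x^\dagger$ and $x_1$ are also at most $1/20$ in magnitude, because their Euclidean norms are $O(\sqrt{\rho S})$.

On $I$ we have $\hat x(j)x^*(j)\ge1.8/a\ge3.6$, so $(Qs_0)(j)x^*(j)>1$. Therefore $s=s_1$ agrees with $x^*$ on $I$. Moreover $\|Qs-2x^*\|_\infty\le1/4$. It follows that $s(j)(Ps)(j)$ lies in $[\frac34,\frac54]$ off $I$ and in $[-\frac54,-\frac34]$ on $I$. Using $Px^*=x^*-x^\dagger$, we obtain successively

$$
\begin{aligned}
x_2&=x_1-Ps, & s_2&=-s+2x^*,\\
x_3&=x_1-\tfrac12Ps-Px^*, & s_3&=-s,\\
x_4&=x_1+Ps-Px^*, & s_4&=s-2x^*,\\
x_5&=x_1+Px^*.
\end{aligned}
$$

Thus $x_5-x^*=x_1-x^\dagger$, whose norm is at most $20\|x^\dagger\|\le21\sqrt\rho\,\|x^*\|$. ∎

## 6 Conclusion

For noiseless Gaussian measurements with large $N/M$ and polylogarithmic oversampling, a predetermined schedule gives $\ell_1$-ZAP a polylogarithmic iteration count. The classical rules need order $N/M$ iterations on the same problems, and large excursions are a necessary price for the improvement. We have not determined the best exponent, nor whether the result extends to noisy data or to matrices known only to satisfy the restricted isometry property.

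## Appendix A: The Proof of Lemma 1

We use three standard facts, each valid with probability at least $1-2e^{-cM}$.

1. The singular values of $A$ lie within $2\sqrt M$ of $\sqrt N$ [19, Chapter 9].
2. If $M\ge Ck\ln(eN/k)$, then $0.9\sqrt M\|z\|_2\le\|Az\|_2\le1.1\sqrt M\|z\|_2$ for all $k$-sparse $z$ [19, Chapter 9].
3. Uniformly over intersections of two affine half-spaces of $\mathbb R^M$, the fraction of columns of $A$ in the set is within $C\sqrt\rho$ of its Gaussian measure. This class has VC dimension $O(M)$, so the claim follows from [18, Theorem 8.3.23] and the bounded differences inequality.

Since $\|Qz\|_2^2=(Az)^{\mathrm T}(AA^{\mathrm T})^{-1}Az$, Facts 1 and 2 with $k=\lfloor9M/\ell^2\rfloor$ give (R1).

Let $b=A^{\mathrm T}w$ and $b'=A^{\mathrm T}w'$ satisfy $\|b\|=\|b'\|=1$. By Fact 1, $\|w\|_2=1+O(\sqrt\rho)$ and $\langle b,b'\rangle=w^{\mathrm T}w'+O(\sqrt\rho)$. Fact 3 now gives (R2).

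For (R3), consider $\langle b',\mathbf 1_{\{b>u\}}\rangle$. Clipping $b'$ at $\pm\rho^{-1/4}$ changes this quantity and its Gaussian counterpart by $O(\rho^{1/4})$, because the second moments are bounded. After clipping, both are integrals over levels in $[0,\rho^{-1/4}]$ of differences of the frequencies, or measures, in Fact 3. Hence

$$\langle b',\mathbf 1_{\{b>u\}}\rangle=\varphi(u/\|w\|_2)\,\frac{w^{\mathrm T}w'}{\|w\|_2}+O(\rho^{1/4})=\varphi(u)\langle b',b\rangle+O(\rho^{1/4}).$$

Subtract the same identity for $-b$ and maximize over $b'$ to obtain (R3).

For (R4), write $v=A^{\mathrm T}w$ and $\mathrm{sgn}\,b=\mathrm{sgn}(A^{\mathrm T}w')$. It suffices to treat

$$\tfrac12\rho^{-1/4}\le\|w\|_2\le2\exp(2\rho^{-1/2}),\qquad\|w'\|_2=1,\qquad t,t'\in[0,2].$$

Fix these parameters, and condition on the component of a column orthogonal to $w$. As a function of the remaining normal variable, the summand minus $1/3$ is periodic with mean zero and period $2/\|w\|_2$ on each of at most two half-lines. Integration by parts bounds its expectation by $C/\|w\|_2=O(\rho^{1/4})$.

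By Hoeffding's inequality, the average deviates from its expectation by more than $\rho^{1/5}$ with probability at most $2\exp(-2N\rho^{2/5})$. The parameters have a $\rho$-net of size at most $\exp(3N\sqrt\rho)$, so a union bound applies. Passing to the nearest net point changes $v,t,t'$ by $\nu$. By (R2), it changes $\mathrm{sgn}\,b$ only on a set of density $\nu$. As $\psi^2$ is bounded and Lipschitz, (R4) follows. ∎

## Appendix B: The Proof of Lemma 3

In cycle $0$ we have $r=x^\dagger-Qx^\dagger_T$, so $\hat r=\hat x+\nu$ by (4). Lemma 2 gives the claim with $u=u_0$.

Let $i\ge1$. Rescale so that $\beta=1$, and take $b=r$. Then $1/u_0\le\sqrt\rho E<2/u_0$, and (R1) gives the stated bounds on $u=1/\|r\|$. In every cycle, $u\ge u_0/3$ and (R2) imply

$$d\{j:|b(j)|>1/2\}\le2e^{-u_0^2/72}+\nu\le\ell^{-551}. \tag{13}$$

Let $n=\ell^{175}$, and append one fictitious unit step to define $x_{n+1}$. Put $\xi_k=Qs_k-b$, so that $\|\xi_k\|\le2$ and

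$$x_{k+1}-b=x_k-s_k+\xi_k. \tag{14}$$

Let $B$ be the set of $j\notin T$ with $|b(j)|\le2\ell$ and $|\xi_k(j)|\le2\ell\|\xi_k\|$ for all $k\le n$. By (5), $d(B^c)\le\nu$. An entry in $B$ starts with magnitude at most $\ell^{85}$ and moves by at most $7\ell$ per step, so its magnitude stays below $\ell^{177}$. Let $B_0=\{j\in B:|b(j)|\le1/2\}$.

**An energy inequality.** By (9), $Q(x_k-s_k)_B=-\xi_k+\nu$. Squaring (14) on $B$ therefore gives

$$\|(x_{k+1}-b)_B\|^2+\|\xi_k\|^2\le\|(x_k-s_k)_B\|^2+\nu. \tag{15}$$

Every step taken since the start of the algorithm, except the first, is an integer multiple of $\beta=1$. Every sign is an odd integer. By (6), the vectors $x_{k+1}-b$ and $x_k-s_k$ are thus congruent modulo $2$ to vectors of the form $v+t\,\mathrm{sgn}(\hat x)+t'\mathbf 1$, with $v=v_{k+1}-b$ and $v=v_k$ respectively. By (10), both choices of $v$ lie in the range of (R4). So $N^{-1}\sum_{j\in B}\psi(\cdot)^2=1/3+\nu$ for both vectors.

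Set $\omega(t)=t^2-\psi(t)^2$. This function is even, vanishes on $[-1,1]$, and is nondecreasing in $|t|$. Let $\Omega_k=N^{-1}\sum_{j\in B}\omega(x_k(j)-b(j))$. Subtract the two averages of $\psi^2$ from (15), and bound the contribution of $B\setminus B_0$ by (13). The result is

$$\Omega_{k+1}+\|\xi_k\|^2\le\frac1N\sum_{j\in B_0}\omega\big(x_k(j)-s_k(j)\big)+\ell^{-190}. \tag{16}$$

A summand on the right vanishes if $|x_k(j)|\le2$. Otherwise $|x_k(j)-s_k(j)|=|x_k(j)|-1\le|x_k(j)-b(j)|$. Hence the right side is at most $\Omega_k+\ell^{-190}$, and

$$\sum_{k<n}\|\xi_k\|^2\le\Omega_0+1\le2\ell^{170}.$$

**An absorbing state.** Let $Y_k=\max_{j\in B_0}(|x_k(j)-b(j)|-1)_+$. By (14),

$$Y_{k+1}\le(Y_k-\tfrac12)_++2\ell\|\xi_k\| .$$

Note that $2\ell\|\xi_k\|\le\frac14+4\ell^2\|\xi_k\|^2$. If $Y_k>1/2$ for all $k<k_0\le n$, it follows that $0\le\ell^{85}-k_0/4+8\ell^{172}$. So $Y_{k_0}\le1/2$ for some $k_0\le\ell^{173}$.

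Whenever $Y_k\le1/2$, we have $|x_k(j)|\le2$ on $B_0$. Then (16) gives $\|\xi_k\|\le\ell^{-95}$, and hence $Y_{k+1}\le1/2$. Consequently $|\xi_k(j)|\le\eta$ for all $j\in B$ and $k_0\le k\le n$. This proves the first assertion.

Finally, let $j\in B$ and $b(j)>1+\eta$. Then $(Qs_k)(j)>1$ for $k\ge k_0$. The entry increases at every such step, and by more than $2$ while it is negative. Since $|x_{k_0}(j)|\le8\ell^{174}$, it is positive at time $n$. The case $b(j)<-1-\eta$ is symmetric. ∎

## Appendix C: The Proof of Lemma 4

Rescale so that $\Gamma=1$, which makes $E\le\nu$. Let $x'=x^*+h'$ be the iterate at the end of Stage 1. The steps of that stage sum to $\nu E$, so $\|h'\|\le2E$. In particular $|x'(j)|\le\eta$ for almost all $j$.

**Stage 2.** Let $s$ and $s'=\mathrm{sgn}(x'-s+Qs)$ be its two sign vectors. Put $\chi=(s+s')/2$, $J=\mathrm{supp}\,\chi$ and $p=d(J)$. Stage 3 starts from the error

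$$h_0=h'-2P\chi .$$

By Lemma 3, for almost all $j$,

$$\chi(j)=0\ \text{ if }|b(j)|<1-2\eta,\qquad \chi(j)=\mathrm{sgn}\,b(j)\ \text{ if }|b(j)|>1+2\eta. \tag{17}$$

By (13), $p\le\ell^{-550}$. Also $\|h_0\|\le2\sqrt p+\nu$.

**Stage 3.** It has $n$ steps of size $\gamma=\ell^{-C_1}$, with $\tau=n\gamma=\ell^{-3}$. Throughout, $\|h_k\|\le1$, so (7) gives

$$\|h_{k+1}\|^2\le\|h_k\|^2-2\gamma(|h_k|_1-\gamma). \tag{18}$$

Thus $\|h_n\|^2\le\|h_0\|^2+2\tau\gamma\le\ell^{-68}$, which is the first claim.

Now let $e\ge E/4$, so that $u_0/3\le u\le6u_0$. The probability $q=\Pr(|g|>u)$ satisfies $q\ge\ell^{-720001}$ and $uq\le2\varphi(u)\le2uq$. By (17) and (R2), $\chi$ differs from $\mathrm{sgn}(\hat r)_{\{|\hat r|>u\}}$ on a set of density at most

$$\Pr\big(\big||g|-u\big|\le2\eta u\big)+\nu\le C\eta u^2q+\nu\le\ell^{-5}q .$$

So $p/q=1+O(\ell^{-5})$. By (R3) and (2),

$$\|Q\chi-2\varphi(u)\hat r\|\le\ell^{-3}p,\qquad \|Q\chi\|\ge p,\qquad 2\varphi(u)\le\ell p/6. \tag{19}$$

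We claim that the spikes keep $|h_k|_1$ above their own mass $2p$. Since $\lambda_J\le2\ell\sqrt p$, inequality (4) gives

$$\|(h_k)_J+2\chi\|\le\nu+4\ell p+\tau(1+2\ell)\sqrt p\le3\ell^{-2}\sqrt p .$$

Hence $|(h_k)_J|_1\ge2p-3p\ell^{-2}$ and $\|Q(h_k)_J\|\ge2p-6p/\ell$. As $Q(h_k)_{J^c}=-Q(h_k)_J$, inequality (2) yields $\ell|(h_k)_{J^c}|_1\ge2p-6p/\ell-\nu$. Adding the two parts gives $|h_k|_1-\gamma\ge2p+p/\ell$. By (18),

$$\|h_n\|^2-\|h_0\|^2\le-4\tau p-2\tau p/\ell .$$

On the other hand, let $\sigma=\gamma\sum_{k<n}s_k$, whose entries are bounded by $\tau$. Since $h_n-h_0=-P\sigma$ and $h_0\in\ker A$,

$$\|h_n\|^2-\|h_0\|^2\ge-2\langle h_0,\sigma\rangle\ge-\nu-4\tau p-4\langle Q\chi,Q\sigma\rangle .$$

Comparing the two bounds gives $\langle Q\chi,Q\sigma\rangle\ge\tau p/(2\ell)-\nu$. By (19), $2\varphi(u)\langle\hat r,Q\sigma\rangle\ge\tau p/(3\ell)$, and so $\langle\hat r,Q\sigma\rangle\ge2\ell^{-5}$. The drift of the two stages is $2Q\chi+Q\sigma$, and $\langle\hat r,Q\chi\rangle\ge0$ by (19). ∎

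## Appendix D: The Proof of Lemma 5

Rescale so that $\gamma=1$.

**Repeated signs dissipate energy.** Let $B\subseteq U^c$ with $d(B^c)\le\nu$. Put

$$z_k=(x_k)_B,\qquad V_k=\|z_k\|^2-|z_k|_1,\qquad \Lambda_k=\frac1N\sum_{j\in B:\ s_{k+1}(j)=s_k(j)}|x_{k+1}(j)| .$$

We have $\|z_{k+1}\|^2-\|z_k\|^2=-\langle z_k+z_{k+1},Ps_k\rangle$. Also $\langle z_k,s_k\rangle=|z_k|_1$ and $\langle z_{k+1},s_k\rangle=2\Lambda_k-|z_{k+1}|_1$. Therefore

$$V_{k+1}-V_k=-2\Lambda_k+\langle Q(z_k+z_{k+1}),s_k\rangle. \tag{20}$$

By (9) and (11), the absolute values of the last terms sum to at most $3$ over the run. Since $V_0\le36$ and $V_k\ge\|z_k\|^2-\|z_k\|\ge-1/4$,

$$\sum_{k<m}\Lambda_k\le20,\qquad \|z_k\|\le7. \tag{21}$$

**Drift forces repeated signs.** Take $B=U^c$. We claim that for $0\le a<a+n\le m$,

$$\|v_{a+n}-v_a\|\ge200\quad\Longrightarrow\quad\sum_{k=a}^{a+n-1}\Lambda_k\ge\frac1{32n^2}. \tag{22}$$

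By (21) and Markov's inequality, $|z_{a+n}(j)-z_a(j)|\le28$ outside a set of density $1/4$. By (R2), $|v_{a+n}(j)-v_a(j)|\ge32$ outside a set of density $1/5$. By (6), we thus have $\big|\sum_{k=a}^{a+n-1}s_k(j)\big|\ge4$ on a subset of $B$ of density at least $1/2$.

For such a $j$, cut the sequence $s_a(j),\dots,s_{a+n-1}(j)$ into maximal alternating blocks. Each block sums to $0$ or $\pm1$. Some block other than the first and the last must therefore sum to $\pm1$. Let it occupy the indices $k,\dots,k'-1$. The sign repeats at $k$ and at $k'$, so $|x_k(j)|$ and $|x_{k'}(j)|$ are counted in $\Lambda_{k-1}$ and $\Lambda_{k'-1}$. By (6),

$$|x_k(j)|+|x_{k'}(j)|\ge\big||v_{k'}(j)-v_k(j)|-1\big| .$$

A centered normal density, of any variance, is below $1/2$ at all points $t$ with $|t|\ge1/2$. By (R2), for each fixed pair $k,k'$ the right side is at most $1/(8n^2)$ only on a set of density at most $1/(4n^2)+\nu$. There are at most $n^2/2$ pairs. Removing these sets leaves density at least $1/4$, which proves (22).

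**The drift bound.** Let $a_0=0$, and let $a_i$ be the first time after $a_{i-1}$ with $\|v_{a_i}-v_{a_{i-1}}\|\ge200$. Suppose that this defines $\kappa$ intervals inside the run, of lengths $n_i$. By (21) and (22), $\sum n_i^{-2}\le640$. Hölder's inequality gives

$$\kappa\le\Big(\sum n_i\Big)^{2/3}\Big(\sum n_i^{-2}\Big)^{1/3}\le9m^{2/3}.$$

Each $v_k-v_0$ is a partial sum of the increments $\Delta_i=v_{a_i}-v_{a_{i-1}}$ plus a remainder $\zeta_k\in\mathcal R$. Here $\|\Delta_i\|\le201$ and $\|\zeta_k\|\le200$. This bounds $\|\Delta\|$. Moreover,

$$D(j)\le\sum_i|\Delta_i(j)|+2\Big(\sum_k\zeta_k(j)^2\Big)^{1/2},$$

so (4) gives $\|D_J\|\le\lambda_J(201\kappa+400\sqrt{m+1})\le C\lambda_Jm^{2/3}$.

**The last iterate.** Let $J=\{j:D(j)>m/60-1\}$ and $U'=U\cup J$. Since $\ell m^{2/3}=m\ell^{-13}$, the bound on $\|D_J\|$ implies $d(J)\le C\rho m^{-2/3}$. Outside $U'$, inequality (8) gives $|x_k(j)|\le m/20$ for all $k$, and $|x_m(j)|\le m/60$.

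Now take $B=(U')^c$. By (21), $\Lambda_k\le20/m$ for some $k<m$. An entry that changes sign in this step satisfies $|x_{k+1}(j)|\le|(Ps_k)(j)|$. Hence $\|z_{k+1}\|^2\le1+(m/20)\Lambda_k\le2$. By (20), $V_m\le5$, and so $\|z_m\|\le3$. ∎

## Appendix E: The Proof of Lemma 6

Let $h'$ and $h''$ be the errors at the ends of Stages 1 and 3. Stage 1 moves the iterate by at most $\nu E$, so $\|h'-h_T\|\le\nu E$. The steps of Stages 2 and 3 sum to at most $3\Gamma$. By (4), every set $J$ satisfies

$$\|h''_J\|\le3E+6\ell\Gamma\sqrt{d(J)} .$$

**Applying Lemma 5 to each level.** The first level has $\gamma=\ell^{-34}\Gamma$ and $m\gamma=\ell^8\Gamma$. Take $U=I\cup\{j:|h''(j)|>m\gamma/30\}$. The last display gives $d(U)\le C\rho\ell^{-4}$. Together with Lemma 4, this choice gives the first two conditions of (11). Lemma 5 passes them from each level to the next. Over at most $2\ell$ levels, the density of $U$ stays below $\rho\ell^{-2}$.

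It remains to check the third condition at each level, assuming that Lemma 5 applied to the earlier ones. Let $D$ be the oscillation since the start of Stage 2. Oscillations are subadditive over consecutive runs, and the numbers $m^{2/3}\gamma$ sum to at most $2\ell^{-6}\Gamma$ over the levels. Hence

$$\|D_J\|\le C\sqrt\rho\,\Gamma\le C\ell^{-6}E\qquad\text{for every small }J. \tag{23}$$

By (8), the current error $\tilde h$ obeys $|\tilde h(j)|\le|h'(j)|+D(j)+\Gamma$ off $I$. On $I$, (6) gives the same bound with $3\ell^8\Gamma$ in place of $\Gamma$. Since

$$3\ell^8\Gamma\sqrt{S/N}\le3\ell^{-28}E, \tag{24}$$

we obtain $\|\tilde h_U\|\le3E$. The current iterate $\tilde x$ has $Q\tilde x_{U^c}=-Q\tilde h_U$. By (R1), its norm is at most $4\sqrt\rho E\le\beta\le\gamma/m$, as required.

Let $T^+$ be the set obtained after the last level. Outside $T^+$ the entries are at most $m^2\beta/60\le\ell^{85}\sqrt\rho\,(1-\ell^{-12})E$ in magnitude.

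**The error on $T^+$.** Let $\Delta$ and $D$ now refer to all of Stages 2 to 4. Each step of this run except the last is at most the sum of the later steps, and the last is $m\beta\le\nu E$. By (8) and (6),

$$
\begin{aligned}
|h^+(j)|&\le\max\{|h'(j)+\Delta(j)|,\ D(j)+m\beta\} &&(j\notin I),\\
|h^+(j)|&\le|h'(j)+\Delta(j)|+3\ell^8\Gamma &&(j\in I).
\end{aligned}
$$

The set $J=T\cup T^+$ is small, and (24) gives

$$\|h^+_{T^+}\|\le\big(\|h_T+\Delta_J\|^2+\|D_J\|^2\big)^{1/2}+4\ell^{-28}E. \tag{25}$$

By (23), $\|\Delta_J\|\le\|D_J\|\le C\ell^{-6}E$. If $e<E/4$, the right side of (25) is therefore at most $E/2-\ell^{-12}E$.

If $e\ge E/4$, Lemmas 4 and 5 give $\langle\hat r,\Delta\rangle\ge(2\ell^{-5}-C\ell^{-6})\Gamma\ge\ell^{-5}\Gamma$. By (R1),

$$-\langle h_T,\Delta\rangle=\langle r,\Delta\rangle\ge\tfrac34\sqrt\rho\,e\,\ell^{-5}\Gamma\ge\tfrac38\ell^{-11}eE .$$

The expression under the square root in (25) is thus at most

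$$e^2-\tfrac34\ell^{-11}eE+C\ell^{-12}E^2\le\big(e-\tfrac14\ell^{-11}E\big)^2 .$$

Hence $\|h^+_{T^+}\|\le e-\ell^{-12}E$. ∎

## Appendix F: The Proof of Theorem 2

(a) By (R1), $\langle x_n-x_0,x^*\rangle\ge\frac12\|x^*\|^2-\|Qx^*\|^2\ge\frac13\|x^*\|^2$. Every sign vector $s$ satisfies

$$|\langle Ps,x^*\rangle|\le|x^*|_1+\|Qx^*\|\le2\sqrt\rho\,\|x^*\| .$$

Hence $\sum_{k<n}|\gamma_k|\ge\|x^*\|/(6\sqrt\rho)$. By (R3) with $u=0$, every $b\in\mathcal R$ with $\|b\|=1$ has $|b|_1=w_0+\nu\le0.8$. So $\|Qs\|\le0.8$ and $\|Ps\|\ge1/2$. This proves the first inequality, and the triangle inequality gives the second.

(b) The condition on $\gamma_k$ implies $\|h_{k+1}\|^2\le\|h_k\|^2-\|x_{k+1}-x_k\|^2$. Therefore $\sum_{k<n}\|x_{k+1}-x_k\|^2\le\|h_0\|^2\le\|x^*\|^2$. Combine this with (a) by the Cauchy–Schwarz inequality.

(c) Write $x_n=v-\sigma$ as in (6). The entries of $\sigma=\sum_{k<n}\gamma_ks_k$ take at most $L=2^n$ values. At most $S/4+L\le S/2$ of the integers $1,\dots,S$ lie within $S/(8L)$ of a value of $-\sigma$. Hence $\|x^*+\sigma_I\|\ge\|x^*\|/(12L)$.

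If $v\ne0$, then by (R2) the entries of $v$ within $\|v\|/(4L)$ of a value of $\sigma$ have density at most $1/5+CL\sqrt\rho\le1/4$. Since $h_n=v-\sigma$ off $I$, we get $\|v\|\le8L\|h_n\|$. By (4), $\|v_I\|\le32L\sqrt\rho\,\|h_n\|\le\|h_n\|$. Therefore

$$\frac{\|x^*\|}{12L}\le\|x^*+\sigma_I\|\le\|v_I\|+\|h_n\|\le2\|h_n\| .\qquad ∎$$
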